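# The Communication Complexity of Collaborative Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits $K$ agents sharing one simulator must exchange to learn a Markov decision process almost $K$ times faster than a single agent. For top arm identification in bandits, the answer is known to be $K$ plus the output size. We show that this law fails once actions change the state, and we find its replacement. With $S$ states, $A$ actions and a fixed discount factor, learning the optimal Q-function to accuracy $\epsilon$ takes
$$\tilde\Theta\big(SA+\min\{\epsilon^2K^2S,\ KS,\ SA/\epsilon^2\}\big)$$
bits for every $K\le SA/\epsilon^2$, provided that $S$, $A$ and $1/\epsilon$ are suitably large. The lower bound holds for all algorithms, with adaptive sampling and any number of rounds.

## 1 Introduction

Reinforcement learning is often accelerated by running many agents on copies of one environment, and the acceleration is paid for in communication. Karpov and Zhang [KZ23] determined this price for top-$m$ arm identification. When the $K$ agents share an environment, near-linear speedup takes $\tilde\Theta(K+m)$ bits, which is just the cost of contacting the agents and delivering the answer. In their work, $K$ multiplies the problem size only when the agents face different environments. Bandits have no state, however, so we ask:

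> *Does a shared environment still make speedup essentially free when actions change the state? If not, what is the price?*

**The Collaborative Learning Model.** Each of $K$ agents has a private channel to a coordinator, who cannot sample. The coordinator repeatedly chooses an agent and sends it a message. The agent samples adaptively and replies. Messages are nonempty self-delimiting bit strings. An agent sees only its own samples, its own channel and a shared random string. The coordinator produces the output.

The *communication* $C$ is the worst-case total length of all messages. The *time* is the worst-case number of samples taken by one agent. This is at most the round-based time of [KZ23]. The two agree for our algorithms, which take all samples in the first round.

**Learning in MDPs.** An MDP has $S\ge2$ states, $A\ge2$ actions, known rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an unknown kernel $P$. We call a pair $(s,a)$ an *arm*. Pulling it returns an independent sample from $P(\cdot\mid s,a)$. The optimal values satisfy $Q^*=r+\gamma PV^*$ and $V^*(s)=\max_aQ^*(s,a)$. For $\epsilon\in(0,1)$ we consider two tasks, each with success probability $0.99$.

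- *Q-estimation:* output $\hat Q$ with $\|\hat Q-Q^*\|_\infty\le\epsilon$.
- *Policy identification:* output a deterministic policy with value at least $V^*(s)-\epsilon$ at every state $s$.

Put $H=1/(1-\gamma)$ and $L=\log(2SAH/\epsilon)$, where $\log$ has base 2. A tilde hides powers of $L$.

**Speedup in Collaborative Learning.** The single-agent minimax sample complexity is $\tilde\Theta(SAH^3/\epsilon^2)$ [AMK13, AKY20]. For fixed $\gamma$, we say that an algorithm has *overhead* $\kappa\ge1$ if its time is at most
$$T=\kappa SA/(\epsilon^2K).$$
Near-linear speedup means that $\kappa$ is polylogarithmic. We assume $K\le SA/\epsilon^2$ throughout.

**Our Results.** Define
$$\Phi=\min\{\epsilon^2K^2S,\ KS,\ SA/\epsilon^2\}.$$

**Theorem 1.** *Fix $\gamma\in(0,1)$ and integers $p\ge1$, $a\ge2$. There is a constant $c$ such that the following holds whenever*
$$S\ge L^c\epsilon^{-3},\qquad A\ge\epsilon^{-1/p},\qquad\min\{A,1/\epsilon\}\ge L^c.$$
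*For every $K$, the least communication for Q-estimation with overhead $L^a$ is $\tilde\Theta(SA+\Phi)$. For $K\ge\min\{\sqrt A/\epsilon,1/\epsilon^2\}$, the least communication for policy identification with this overhead is $\tilde\Theta(\Phi)$.*

When $A\le1/\epsilon^2$, Q-estimation has four phases.

| Number of agents | Total bits |
|---|---|
| $K\le\sqrt A/\epsilon$ | $SA$ |
| $\sqrt A/\epsilon\le K\le1/\epsilon^2$ | $\epsilon^2K^2S$ |
| $1/\epsilon^2\le K\le A/\epsilon^2$ | $KS$ |
| $A/\epsilon^2\le K\le SA/\epsilon^2$ | $SA/\epsilon^2$ |

The additive law of [KZ23] holds in the first phase. In the second, communication grows *quadratically* in $K$. In the third, it is optimal to send a whole value function to every agent. In the fourth, it is optimal to forward the raw samples, even if the output is only a policy of $S\log A$ bits.

Three questions remain open: the optimal dependence on $H$, the parameter ranges that Theorem 1 excludes, and policy identification in the first phase.

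### 1.1 Related Work

The collaborative model comes from [HKK+13, TZZ19]. The closest work on MDPs is by Salgia and Chi [SC24]; see also [CCF+26, Chapter 7]. They solve Q-estimation with optimal sample complexity and $\tilde O(HSA)$ bits per agent, so $\tilde O(HKSA)$ in total. Their matching lower bound concerns algorithms that alternate synchronous local Q-learning with averaging. Our agents choose their own pulls, as in [KZ23]. Up to logarithms, our upper bound (Theorem 2) never exceeds theirs, and it can be smaller by a factor of $K$.

Information-theoretic lower bounds are known for offline data [ZWY22] and for regret minimization in contextual bandits [ALGY23]. They are also known for detecting a planted coordinate from passively drawn samples [Sha14, BGM+16]. In our setting any agent may inspect any part of the input, and bad pulls cost only time. We know of no earlier lower bound for arbitrary algorithms in this MDP model beyond $K$ plus the output size.

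Our algorithm combines multilevel Monte Carlo [Gil08] with correlated sampling [BR11, LA21], and it assigns pulls as in [KZ23]. Related variance reduction for value iteration appears in [SWW+18]. Lemma 9 is a version, for adaptive sampling and under the null distribution, of the correlation inequality of Hadar, Liu, Polyanskiy and Shayevitz [HLPS19]. It borrows their device of exposing two inputs in opposite orders. We also use Siegel's hashing [Sie04] and a union bound over transcripts in the style of [BC82].

## 2 Learning with Noisy Value Functions

### 2.1 The Algorithm

Distributed value iteration normally sends the current value function $V$ to every agent. But an agent can approximate $V$ from its own samples, and this makes a *noisy* copy of $V$ cheap to transmit.

**Theorem 2.** *For every $\gamma$, Algorithm 1 solves Q-estimation in time $O(SAH^3L/(\epsilon^2K))$ using*
$$\tilde O\big(H(K+SA+KS\min\{1,\epsilon^2K\})\big)$$
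*bits.*

The transmission step is the following lemma, proved in Appendix A. Its decoder is not computationally efficient.

**Lemma 3.** *Let the coordinator hold $V\in(\eta\mathbb Z)^S$. Using fresh shared randomness, it can draw $W=V+Z$, where $Z$ has independent coordinates with $\Pr[Z(s)=y]\propto e^{-|y|/\sigma}$ on $\eta\mathbb Z$. It can then form a message of $\lceil2Sw^2/\sigma^2+\log(1/\delta)\rceil$ bits from which any agent holding $U\in(\eta\mathbb Z)^S$ with $\|U-V\|_\infty\le w$ recovers $W$ with probability at least $1-\delta$.*

All agents evaluate one very noisy copy of $V$. Geometrically smaller groups then receive cleaner copies and estimate the corrections.

For large constants $c_0,c_2$ and a small constant $c_1$, set
$$N=\Big\lceil\frac{c_0H^3L}{\epsilon^2}\Big\rceil,\quad I=\Big\lceil H\ln\frac{4H}\epsilon\Big\rceil,\quad\eta=\frac\epsilon{12H},\quad\sigma=\frac{c_1\sqrt H}{L^2},\quad w=c_2\epsilon\sqrt{HK}.$$
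Let $\Lambda=\lfloor\log_4K\rfloor$ if $K\le1/\epsilon^2$, and $\Lambda=0$ otherwise. For $0\le l\le\Lambda$, let $K_l=\lceil K4^{-l}\rceil$ and $N_l=\lceil N4^{-l}\rceil$. Let $G_0=[K]$, and choose disjoint groups $G_1,\dots,G_\Lambda\subseteq[K]$ with $|G_l|=K_l$. They exist because $K_l\le2K4^{-l}$.

**Algorithm 1: Collab-Value-Iteration**

1. For each $l$, list $N_l$ pulls of every arm, ordered by state and then by action. Cut the list into $K_l$ nearly equal consecutive blocks, one for each agent of $G_l$. Let $\hat P_l$ be the empirical kernel of these pulls.
2. If $\Lambda>0$, each agent $k$ also builds a private empirical MDP from $\lceil N/K\rceil$ pulls of every arm. Let $U_i^k$ be its $i$-th value iterate from $0$, rounded to $\eta\mathbb Z$.
3. Set $V_0=0$. For $i=0,\dots,I-1$:
   - For each $l<\Lambda$, the coordinator uses Lemma 3 with noise scale $\sigma2^{-l}$ to give $W_l=V_i+Z_l$ to $G_l\cup G_{l+1}$. Agent $k$ decodes using $U_i^k$.
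   - The coordinator sends $W_\Lambda=V_i$ explicitly to $G_\Lambda$. Put $Z_\Lambda=0$ and $W_{-1}=0$.
   - For each arm in its block, an agent of $G_l$ reports the sum of $W_l-W_{l-1}$ over the next states it observed.
   - The coordinator sets $Q_{i+1}=r+\gamma\sum_l\hat P_l(W_l-W_{l-1})$. It lets $V_{i+1}(s)$ be the point of $\eta\mathbb Z\cap[0,H]$ nearest to $\max_aQ_{i+1}(s,a)$.
4. Return $Q_I$.

Reported sums are multiples of $\eta$ written in $O(L)$ bits. An overflow counts as a failure.

### 2.2 The Analysis

We prove Theorem 2. All union bounds below range over $2^{O(L)}$ events, and we take $\delta=2^{-O(L)}$ in Lemma 3.

**Correctness.** Let $\hat Q^*$ be the optimal Q-function for $\hat P_0$. By [AMK13], $O(H^3L/\epsilon^2)$ samples per arm ensure $\|\hat Q^*-Q^*\|_\infty\le\epsilon/2$ with probability $0.995$. The remaining events will hold jointly with probability $0.995$.

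First consider the ideal execution in which every decoding succeeds. Given the samples and all earlier noise, each $Z_l$ has a fixed law, so the noise is independent of the samples. Its geometric tails give $\|Z_l\|_\infty=O(\sigma2^{-l}L)$, which also excludes overflows. We have
$$\sum_{l=0}^\Lambda\hat P_l(W_l-W_{l-1})-\hat P_0V_i=\sum_{l=1}^\Lambda(\hat P_l-\hat P_0)(Z_l-Z_{l-1}).$$
Compare both empirical kernels with $P$ by Hoeffding's inequality. Each summand on the right has sup norm $O(\sigma2^{-l}L\sqrt{L/N_l})$. The total is $O(\sigma L^{5/2}/\sqrt N)\le\eta$.

Rounding adds at most $\eta$ per iteration. By contraction, $V_i$ stays within $2\eta H$ of the exact $i$-th value iterate for $\hat P_0$. Hence
$$\|Q_I-\hat Q^*\|_\infty\le\eta+2\eta H+\gamma^IH\le\epsilon/2.$$

It remains to justify the decoding. The value iterates of the true MDP are fixed vectors in $[0,H]^S$. By Hoeffding's inequality and contraction, the iterates of an empirical MDP with $N'$ samples per arm are within $O(H^2\sqrt{L/N'})$ of them. Therefore
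$$\|U_i^k-V_i\|_\infty=O\big(H^2\sqrt{LK/N}+\epsilon\big)\le w.$$
By Lemma 3, the real execution agrees with the ideal one with the required probability.

**Communication Cost.** For $l<\Lambda$, the vector $W_l$ goes to $O(K4^{-l})$ agents. Each receives $O(S4^l\epsilon^2KL^4+L)$ bits, so the level costs $\tilde O(\epsilon^2K^2S+K)$. The explicit vector $W_\Lambda$ goes to at most four agents if $K\le1/\epsilon^2$, and to $K$ agents otherwise. The replies at each level contain at most $SA+K$ numbers. There are $O(L)$ levels and $O(HL)$ iterations.

**Time Complexity.** An agent holds at most two blocks, each of length $O(SAN/K)$. It builds a private model only when $K\le N$, so this also takes $O(SAN/K)$ pulls. ∎

**Corollary 4.** *For fixed $\gamma$, both tasks can be solved with overhead $O(L)$ and $\tilde O(K+SA+\Phi)$ bits. Policy identification can also be solved with this overhead and $\tilde O(\min\{KS,SA/\epsilon^2\})$ bits.*

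*Proof.* Forwarding all samples of $\hat P_0$ costs $\tilde O(SA/\epsilon^2)$ bits. Use this or Algorithm 1, whichever is cheaper. For a policy, work at accuracy $\epsilon/(2H)$ and act greedily.

To obtain $\tilde O(KS)$, take $\Lambda=0$. An agent reports sums for the at most two arms that it shares with other agents. Among its remaining arms, it reports only the best arm of each state and its value. These $O(K+S)$ numbers determine $V_{i+1}$ and the greedy policy. ∎

## 3 Communication Lower Bound

Put $\lambda=\kappa L$ and $\rho=\max\{1,1/(\epsilon^2K)\}$, so that $\Phi=\min\{KS/\rho,SA/\epsilon^2\}$.

**Theorem 5.** *Fix $\gamma\in(0,1)$ and an integer $p\ge1$. There is a constant $c$ such that, if*
$$S\ge\lambda^c\rho/\epsilon^2,\qquad A^p\ge\rho,\qquad\min\{A,K,1/\epsilon\}\ge\lambda^c,$$
*then every algorithm with overhead $\kappa$ for either task uses at least $\Phi/\lambda^c$ bits.*

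In the hard instance, the values of some states encode a vector $x\in\{\pm1\}^m$. One planted arm has transitions slightly correlated with $x$. To test for this arm, an agent must either learn about $x$ or communicate about its samples.

The agent could try to learn $x$ from the simulator. We prevent this by making each $x_j$ a product of hidden keys at many scales. For every message length well below $m$, some scale has too many keys to be sent, and its keys are too costly to find.

### 3.1 The Hard Instance

Constants in this section may depend on $\gamma$ and $p$. Since $L\ge\log A\ge c$, we may assume that $L$ exceeds any such constant.

**Parameters.** Let $h=p+2$. Let $d$ be the least power of two with $d\ge\log S+2$, and $m$ the largest power of two with $m\le S/(100hd^2)$. Set
$$n=\lfloor S/2\rfloor A,\qquad\nu=\Big\lceil\frac{2^{10}T}{mA}\Big\rceil,\qquad\omega=\frac{2^{-17}}{d\sqrt\nu},\qquad\Delta=\gamma^hH\omega(\gamma/2)^{2\log d},$$
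$$\theta=\frac{6\epsilon}{\gamma\Delta},\qquad R=\frac{\theta^2KT}n,\qquad\tau=\Big\lceil\frac{L^4KT}n\Big\rceil.$$
Let $q_1$ be the largest power of two with $q_1\le m/(1+RL^4)$. For $i\in[d]$, put $q_i=\min\{2^{i-1}q_1,m\}$, so $q_d=m$.

Write $\approx$ for equality up to a factor $\lambda^{O(1)}$ whose exponent does not depend on $c$. Then
$$m\approx S,\quad\nu\approx R\approx\rho,\quad\theta^2\approx\epsilon^2\rho=\max\{\epsilon^2,1/K\},\quad\tau\approx\epsilon^{-2},\quad q_1\approx S/\rho.$$
For large $c$, the hypotheses therefore give
$$\theta^2\le1/8,\qquad16\tau\le q_1,\qquad m/q_1\le A^{h-1},\qquad L^5R\le\nu A.\tag{1}$$

**Keys.** For each *scale* $i\in[d]$, take the maps $f_{i,1},\dots,f_{i,d}:[m]\to[16q_i]$ from Lemma 13 with $q=q_i$. A *key* is a triple $u=(i,\ell,y)$ with $\ell\in[d]$ and $y\in[16q_i]$. Give each key an independent uniform sign $z_u$, and put
$$x_j=\prod_{i,\ell}z_{(i,\ell,f_{i,\ell}(j))}.$$
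By Lemma 13, if the signs at all scales other than $i$ are fixed, the coordinates of $x$ are uniform and $q_i$-wise independent.

**The MDP.** There are two absorbing states $\top$ and $\bot$. The reward is $1$ at $\top$ and $0$ elsewhere. A pair of states $(u,+),(u,-)$ *encodes* a sign $b$ with gap $g$ if $V^*(u,b)=V^*(u,-b)+g$. The MDP has three parts.

1. *Search trees.* A key $u$ of scale $i$ has two trees, rooted at $(u,+)$ and $(u,-)$. Each has $h$ layers, out-degree at most $A$, and $m/q_i$ states in its last layer. Actions at internal states move deterministically to the children. The $D_i=Am/q_i$ arms of the last layer are *leaf arms*, numbered by *positions*. A leaf arm goes to $\top$ with probability $1/2$, and otherwise to $\bot$. The one exception is the arm at an independent uniform position $\alpha_u$ in the tree $(u,z_u)$, which goes to $\top$ with probability $1/2+\omega$. The roots thus encode $z_u$ with gap $\gamma^hH\omega$.

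2. *Product gates.* Suppose two pairs $u,u'$ encode signs with the same gap and the same larger value. Create a pair $v$. For each $b'\in\{\pm1\}$, the state $(v,b)$ has an action going to $(u,b')$ or $(u',bb')$ with equal probability. If $b$ is the product of the two signs, one action reaches two larger values. Otherwise each action reaches exactly one. So $v$ encodes the product, and the gap is multiplied by $\gamma/2$. A complete binary tree of gates on $d^2$ inputs gives a pair $(j,\pm)$ encoding $x_j$ with gap $\Delta$.

3. *Test arms.* A further $\lfloor S/2\rfloor$ states carry $n$ test arms. In the null distribution $\mathbb P_0$, each test arm goes to a uniform $(j,b)\in[m]\times\{\pm1\}$. In $\mathbb P_e$, the test arm $e$ instead goes to $(j,b)$ with probability $(1+\theta bx_j)/(2m)$.

The first two parts and the absorbing states use at most $34hd^2m+2\le S/2$ states. Spare actions duplicate existing ones, and spare states lead to $\bot$.

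Under $\mathbb P_e$, arm $e$ beats the other arms of its state by $\gamma\theta\Delta/2=3\epsilon$. A correct policy must select $e$, and so must the greedy policy of a correct $\hat Q$. By averaging, we fix all the algorithm's randomness so that
$$\frac1n\sum_e\mathbb P_e[e\text{ is not selected}]\le0.01.\tag{2}$$
In particular $C\ge1$.

### 3.2 The Analysis

All expectations are under $\mathbb P_0$, and $\mathrm{Ent}$ denotes entropy in nats. Lemmas 7–10 are proved in Appendix B.

**Tapes and Probes.** Draw each agent's samples in advance, on one sufficiently long tape per arm. For a leaf arm, draw both a fair tape and an $\omega$-biased tape, maximally coupled on their first $\nu-1$ entries. The biased tape is used only if the arm is exceptional. Let $Y_k$ denote all tapes of agent $k$. Then $\alpha,z,Y_1,\dots,Y_K$ are independent.

A position of a key contains two arms, one in each tree. Call it *loud* for agent $k$ if, for either arm, the two tapes differ within the first $\nu-1$ entries. We say that the agent *probes* all loud positions at the start. It probes any other position just before first pulling one of its arms for the $\nu$-th time. It *opens* key $u$ when it probes position $\alpha_u$. Given $Y_k$, the samples seen at unprobed positions do not depend on $(\alpha,z)$.

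Let $\Pi_k$ be the concatenated messages on channel $k$. Let $O_k$ be the set of keys that agent $k$ opens, and $F_k$ the set of test arms that it pulls more than $\tau$ times. Its *extended transcript* is
$$\Gamma_k=(\Pi_k,O_k,z_{O_k},F_k).$$
For a value $g$ of $\Gamma_k$, the *$g$-run* executes agent $k$ alone, taking the coordinator's messages and the opened signs from $g$. It halts if it departs from $g$ or would exceed $T$ pulls. This run depends only on $(\alpha,Y_k)$, and it is the real run when $\Gamma_k=g$.

**Lemma 6.** *Given $(\alpha,z,\Gamma_1,\dots,\Gamma_K)$, the $Y_k$ are independent, and the law of $Y_k$ depends only on $(\alpha,\Gamma_k)$. In particular, $Y_k$ and $z$ are independent given $(\alpha,\Gamma_k)$.*

*Proof.* Fix $\alpha$ and an attainable tuple $(g_1,\dots,g_K)$. By induction over the execution, this tuple occurs exactly when $z$ agrees with all the listed signs and each $g_k$-run reproduces $g_k$. These are separate conditions on the independent variables $z,Y_1,\dots,Y_K$. ∎

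**What an Agent Knows.** Let $o_i(\pi)$ be the number of scale-$i$ keys that agent $k$ opens when run on the true MDP, for at most $T$ pulls, with the coordinator's messages taken from a fixed transcript $\pi$.

**Lemma 7.** $\ \ln\mathbb Ee^{o_i(\pi)}\le18T/(\nu D_i)\le\min\{q_i/32,\ 18T/(\nu A)\}$.

Next we measure how much $\Gamma_k$ reveals about $x$, even after $\tau$ more coordinates are disclosed. Define the following functions of $(\alpha,\Gamma_k)$:
$$\psi_k(U,j)=\mathbb E\big[\mathbb E[x_j\mid\alpha,\Gamma_k,x_U]^2\ \big|\ \alpha,\Gamma_k\big],\qquad\Psi_k=\max_{|U|\le\tau}\sum_{j=1}^m\psi_k(U,j).$$

**Lemma 8.** $\ \mathbb E\Psi_k\le5q_1+128\,\mathbb E|\Pi_k|$.

**What an Agent Contributes.** Fix an agent $k$ and a test arm $e$. Let $(j_t,b_t)$, $t\le\tau$, be the first entries of the corresponding tape. Let $\iota_t$ indicate that entry $t$ is read, and put $B_t=\iota_tb_t$ and $U_t=\{j_{t+1},\dots,j_\tau\}$. Let $J_k$ consist of the $j$-components of all the agent's test tapes, and let $\mathcal G_k=(\alpha,\Gamma_k,J_k)$. Define
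$$\phi_{k,e}=\mathbb E\Big[\prod_{t\le\tau}(1+\theta x_{j_t}B_t)\ \Big|\ z,\mathcal G_k\Big],$$
$$\beta_t=\mathbb E[B_t\mid\mathcal G_k,B_{<t},\iota_t],\qquad\xi_t=\mathbb E[x_{j_t}\mid\mathcal G_k,x_{U_t}].$$
We suppress $k$ and $e$ in the quantities indexed by $t$.

**Lemma 9.** $\ -\mathbb E\ln\phi_{k,e}\le\theta^2\sum_{t\le\tau}\mathbb E[\iota_t\xi_t^2+2\beta_t^2]$.

Both sides are computed under the null distribution, so we can sum over all test arms.

**Lemma 10.** *For every agent $k$,*
$$\sum_{e,t}\mathbb E\beta_t^2\le2\,\mathrm{Ent}(\Gamma_k),\qquad\sum_{e,t}\mathbb E[\iota_t\xi_t^2]\le(1+\log\tau)\Big(\mathrm{Ent}(\Gamma_k)+\frac{2T}m\mathbb E\Psi_k\Big).$$

*Proof of Theorem 5.* Let $\mathbb P_e'$ be $\mathbb P_e$ with only the first $\tau$ entries of each agent's tape for $e$ biased. Its density with respect to $\mathbb P_0$ is $\prod_k\prod_{t\le\tau}(1+\theta x_{j_t}b_t)$. Averaging over the unread signs replaces $b_t$ by $B_t$. By Lemma 6, the density of the marginal on $(z,\mathcal G_1,\dots,\mathcal G_K)$ is then $\prod_k\phi_{k,e}$. So the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P'_e)$ on these variables is
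$$\mathrm{KL}_e=-\sum_k\mathbb E\ln\phi_{k,e}.$$

Let $\mathcal E_e$ be the event that $e$ is not selected and lies in no $F_k$. It is determined by the extended transcripts, and $\mathbb P'_e(\mathcal E_e)=\mathbb P_e(\mathcal E_e)$. The algorithm selects $n/A$ test arms, and $\sum_k|F_k|\le KT/\tau\le n/L^4$. Hence the average of $\mathbb P_0(\mathcal E_e)$ over $e$ is at least $0.51$. By (2), Pinsker's inequality and convexity, $\sum_e\mathrm{KL}_e\ge n/2$. Lemmas 8–10 now give
$$\frac n2\le O(L\theta^2)\Big[\sum_k\mathrm{Ent}(\Gamma_k)+\frac Tm(Kq_1+C)\Big].\tag{3}$$

Lemma 12 gives $\sum_k\mathrm{Ent}(\Pi_k)=O(LC)$. By Lemmas 7 and 11,
$$\mathbb E|O_k|\le d\big(\mathrm{Ent}(\Pi_k)+18T/(\nu A)\big).$$
We can write $\Gamma_k$ in $O(|\Pi_k|+L|O_k|+L|F_k|)$ bits, using the empty string when all its parts are empty. Applying Lemma 12 again,
$$\sum_k\mathrm{Ent}(\Gamma_k)=O\Big(L^4C+\frac{L^3KT}{\nu A}+\frac n{L^2}\Big).$$
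Substituting this into (3) and using $\theta^2KT=Rn$ yields
$$\frac n2\le O\big(L^5\theta^2(1+T/m)\,C\big)+n\cdot O\Big(\frac{L^4R}{\nu A}+\frac1L+\frac{LRq_1}m\Big).$$
By (1) and the choice of $q_1$, the last term is $O(n/L)\le n/4$. Therefore
$$C=\Omega(L^{-5})\min\Big\{\frac n{\theta^2},\frac{Km}R\Big\}\approx\min\Big\{\frac{SA}{\epsilon^2\rho},\frac{KS}\rho\Big\}.$$
If $\rho=1$, this minimum is $\Phi$. If $\rho>1$, its first entry is $KSA$, so it equals $KS/\rho\ge\Phi$. ∎

*Proof of Theorem 1.* If $K>SA$, then $\rho=1$ and $\Phi\ge K$. So $K\le SA+\Phi$ always, and Corollary 4 gives the upper bound for Q-estimation. For policies, either $K\ge1/\epsilon^2$ and $\Phi=\min\{KS,SA/\epsilon^2\}$, or $\sqrt A/\epsilon\le K<1/\epsilon^2$ and $\Phi\ge SA$. Corollary 4 gives $\tilde O(\Phi)$ in both cases.

To see that Q-estimation needs $\Omega(SA)$ bits, let every arm of $S-2$ states go deterministically to $\top$ or $\bot$. Since $2\epsilon<\gamma H$, no output is correct for two of these $2^{(S-2)A}$ instances. With its randomness fixed, the coordinator has at most $2^{C+1}$ possible outputs.

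Finally, if $K\le1/\epsilon$, then $\Phi\le S$ and the policy claim does not apply. If $K>1/\epsilon$, then $\rho\le1/\epsilon$, and Theorem 5 gives $\tilde\Omega(\Phi)$ for both tasks. ∎

## A Missing Details in Section 2

### Proof of Lemma 3

Let $\mu$ and $\mu'$ be the laws of $V+Z$ and $U+Z$. We first bound their likelihood ratio as in [BS16]. In one coordinate, the log-likelihood ratio $X$ satisfies $|X|\le w/\sigma$ and $\mathbb E_\mu e^{-X}=1$. Hoeffding's lemma gives $\mathbb E_\mu e^X\cdot\mathbb E_\mu e^{-X}\le e^{w^2/\sigma^2}$. Multiplying over coordinates,
$$\mathbb E[\mu(W)/\mu'(W)]\le e^{Sw^2/\sigma^2}.$$

We now use Poisson matching [LA21]. The shared randomness gives each $y\in(\eta\mathbb Z)^S$ an independent rate-one exponential $E_y$ and an independent uniform $b$-bit label. The coordinator takes $W=\arg\min_yE_y/\mu(y)$, which has law $\mu$, and sends its label. The agent scans the points in increasing order of $E_y/\mu'(y)$ and outputs the first one with that label.

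Given $W$, the minimum $M=E_W/\mu(W)$ is a rate-one exponential. Given $M$ as well, each $E_y-M\mu(y)$ with $y\ne W$ is a rate-one exponential. So $y$ precedes $W$ in the agent's order with probability at most $M\mu(W)\mu'(y)/\mu'(W)$. The expected number of predecessors is thus at most $e^{Sw^2/\sigma^2}$. Each shares the label of $W$ with probability $2^{-b}$, so the stated length suffices. ∎

## B Missing Details in Section 3

### B.1 Proof of Lemma 7

By Pinsker's inequality, a position is loud with probability at most $2\omega\sqrt{2(\nu-1)}\le2^{-15}/d$, independently of other positions. Scale $i$ has $16dmA$ positions. Let $X$ count the loud ones. If $\nu=1$, then $X=0$. Otherwise $\nu\le2^{11}T/(mA)$, so $\mathbb EX\le2^{-11}mA\le T/\nu$.

Fix $Y_k$ and $z$. The run depends on $\alpha$ only through the outcomes of its probes, and it makes at most $M=X+T/\nu$ probes at scale $i$. At most $2M/D_i$ keys receive more than $D_i/2$ probes. Each of the first $D_i/2$ probes of a key opens it with conditional probability at most $2/D_i$. Hence
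$$\mathbb E_\alpha e^{o_i(\pi)}\le e^{2M/D_i}\big(1+2(e-1)/D_i\big)^M\le e^{6M/D_i}.$$
Since $D_i\ge A\ge6$,
$$\mathbb Ee^{6X/D_i}\le\exp\big((e^{6/D_i}-1)\,\mathbb EX\big)\le e^{12T/(\nu D_i)}.$$
This proves the first inequality. The second follows from $D_i=Am/q_i\ge A$ and $T/\nu\le2^{-10}mA$. ∎

### B.2 Proof of Lemma 8

Let $U=U(\alpha,\Gamma_k)$ attain the maximum in $\Psi_k$, and put $v=\mathbb E[x\mid\alpha,\Gamma_k,x_U]$. Then
$$\mathbb E\Psi_k=\mathbb E\|v\|_2^2=\mathbb E\langle v,x\rangle.$$

Fix a scale $i$ and write $q=q_i$. There are at most $2^{q/16+1}$ transcripts of length at most $q/16$. By Lemma 7 and Markov's inequality,
$$\Pr\big[|\Pi_k|\le q/16,\ o_i(\Pi_k)>q/8\big]\le2^{q/16+1}e^{q/32-q/8}\le2e^{-q/20}.$$

Now fix $\alpha$, $Y_k$ and the signs at all other scales. Then $v$ is determined by $\Pi_k$, the signs of the opened scale-$i$ keys in order of opening, and $x_U$. So on the event that $|\Pi_k|\le q/16$ and $o_i(\Pi_k)\le q/8$, the vector $v$ lies in a list of size at most
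$$2^{q/16+1}\cdot2^{q/8}\cdot2^\tau\le2^{q/4+1}.$$
The list does not depend on the scale-$i$ signs. For each fixed $v'$, $q$-wise independence gives $\mathbb E\langle v',x\rangle^q\le q^{q/2}\|v'\|_2^q$, as $q$ is even. Thus $\langle v',x\rangle>2\sqrt q\|v'\|_2$ has probability at most $2^{-q}$.

Take a union bound over the list and the scales. Since $q_1\ge16L^4$, the total failure probability is at most $4de^{-q_1/20}\le1/m$. Outside this event, $\langle v,x\rangle\le2\sqrt{q_i}\|v\|_2$ for every $i$ with $q_i\ge16|\Pi_k|$.

The least such $q_i$ is at most $q_1+32|\Pi_k|$. If there is none, then $m<16|\Pi_k|$, and we use $\langle v,x\rangle\le\sqrt m\|v\|_2$ instead. In both cases,
$$\langle v,x\rangle\le\tfrac12\|v\|_2^2+2(q_1+32|\Pi_k|).$$
On the failure event, $\langle v,x\rangle\le m$. Taking expectations and rearranging proves the lemma. ∎

### B.3 Proof of Lemma 9

Write $\mathcal G=\mathcal G_k$. By Lemma 6, $B=(B_1,\dots,B_\tau)$ and $z$ are independent given $\mathcal G$. Let
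$$\varphi_t=\mathbb E\Big[\prod_{s>t}(1+\theta x_{j_s}B_s)\ \Big|\ z,\mathcal G,B_{\le t}\Big].$$
Then $\varphi_0=\phi_{k,e}$ and $\varphi_\tau=1$. Moreover, $\varphi_t$ depends on $z$ only through $x_{U_t}$.

Let $\mathbb E'$ denote expectation given $(z,\mathcal G,B_{<t},\iota_t)$, and put $u=\mathbb E'[B_t\varphi_t]/\mathbb E'\varphi_t\in[-1,1]$. Jensen's inequality over $\iota_t$ gives
$$\mathbb E\ln\varphi_{t-1}\ge\mathbb E\ln\mathbb E'[(1+\theta x_{j_t}B_t)\varphi_t]=\mathbb E\big[\ln\mathbb E'\varphi_t+\ln(1+\theta x_{j_t}u)\big].$$

The difference $\ln\mathbb E'\varphi_t-\mathbb E'\ln\varphi_t$ is the KL divergence between the conditional law of $B_t$ and its reweighting by $\varphi_t$. These laws have means $\beta_t$ and $u$. By Pinsker's inequality, the difference is at least $(u-\beta_t)^2/2$.

Next, $u$ is a function of $(\mathcal G,B_{<t},\iota_t,x_{U_t})$, and given these variables $x_{j_t}$ has mean $\xi_t$. Also $u=\beta_t=0$ when $\iota_t=0$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
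$$\mathbb E\ln\varphi_{t-1}-\mathbb E\ln\varphi_t\ge\mathbb E\big[\iota_t\big(\theta\xi_tu-\theta^2u^2+(u-\beta_t)^2/2\big)\big].$$
Put $\delta=u-\beta_t$. Since $u^2\le2\beta_t^2+2\delta^2$ and $\theta^2\le1/8$, the inner expression is at least
$$\theta\xi_t\beta_t-2\theta^2\beta_t^2+\theta\xi_t\delta+\delta^2/4\ \ge\ \theta\xi_t\beta_t-2\theta^2\beta_t^2-\theta^2\xi_t^2.$$

The first-order term vanishes in expectation. Indeed, conditional independence gives $\mathbb E[\xi_t\beta_t]=\mathbb E[x_{j_t}B_t]$. This is zero because $b_t$ is a fair sign independent of $(z,j_t,\iota_t)$. Summing over $t$ finishes the proof. ∎

### B.4 Proof of Lemma 10

In a $g$-run we evaluate $\beta_t$, $\psi_k$ and $\Psi_k$ at $\Gamma_k=g$. We set them to zero wherever the conditioning has probability zero.

**The first sum.** Fix $g$, and condition on $\alpha$, $J_k$ and the non-test tapes. When the $g$-run reads a sign $b_t$, that sign is a fresh fair coin and $\beta_t$ is already determined. Since $\cosh\beta\le e^{\beta^2/2}$,
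$$\mathbb E\exp\Big(\sum_{e,t}(\beta_tB_t-\beta_t^2/2)\Big)\le1$$
in the $g$-run. Apply Lemma 11 with index $\Gamma_k$. In the real run $\mathbb E[\beta_tB_t]=\mathbb E\beta_t^2$, which gives the claim.

**The second sum.** Lemma 6 gives $\mathbb E[\iota_t\xi_t^2]=\mathbb E[\iota_t\psi_k(U_t,j_t)]$. Fix $\alpha$, $g$ and an integer $0\le s\le\log\tau$. Let $X_{s,g}$ be the sum of $\psi_k(U_t,j_t)$ over all $t\in[2^s,2^{s+1})\cap[\tau]$ and all test tapes whose entry $2^s$ is read in the $g$-run.

When the run is about to read entry $2^s$ of a tape, the rest of that tape is independent of everything exposed so far. Expose $j_\tau,j_{\tau-1},\dots,j_{2^s}$ in this order. Each summand lies in $[0,1]$ and has conditional mean at most $\Psi_k/m$. Its conditional exponential moment is therefore at most $e^{2\Psi_k/m}$.

Each tape contributes at most $2^s$ summands, and at most $T/2^s$ tapes contribute. Hence
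$$\mathbb E\exp\big(X_{s,g}-2T\Psi_k/m\big)\le1.$$
Lemma 11 yields $\mathbb EX_{s,\Gamma_k}\le\mathrm{Ent}(\Gamma_k)+2T\,\mathbb E\Psi_k/m$. Every entry $t\le\tau$ that is read is counted for some $s$, so summing over $s$ proves the claim. ∎

## C Tools

The following facts are standard.

**Lemma 11.** *Let $(Z_g)$ be finitely many random variables with $\mathbb Ee^{Z_g}\le1$, and let $G$ be any random index on the same space. Then $\mathbb EZ_G\le\mathrm{Ent}(G)$.*

*Proof.* If $\mu$ is the law of $G$, then $\mathbb E[\mu(G)e^{Z_G}]\le\sum_g\mu(g)\,\mathbb Ee^{Z_g}\le1$. Apply Jensen's inequality. ∎

**Lemma 12.** *A random binary string $W$ satisfies $\mathrm{Ent}(W)\le\ln(4K)\,\mathbb E|W|+1/K$.*

*Proof.* The weights $(4K)^{-|y|}$ of all binary strings $y$ sum to $(1-1/(2K))^{-1}\le e^{1/K}$. Apply Gibbs' inequality. ∎

**Lemma 13** (cf. [Sie04]). *If $d\ge\log m+2$, there are maps $f_1,\dots,f_d:[m]\to[16q]$ such that, for independent uniform signs $z_{\ell,y}$, the products $\prod_\ell z_{\ell,f_\ell(j)}$, $j\in[m]$, are uniform and $q$-wise independent.*

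*Proof.* Choose the maps at random and fix a set of size $u$, where $1\le u\le q$. If $f_\ell$ takes no value exactly once on this set, at least $u/2$ elements repeat an earlier value. This has probability at most $2^u16^{-u/2}=2^{-u}$. Since $\sum_{u\ge1}m^u2^{-du}<1$, we can fix maps so that on every such set some $f_\ell$ takes some value exactly once. The product over that set then contains a sign exactly once, and so has mean zero. ∎
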